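# Smooth Fictitious Self-Play in Zero-Sum Markov Games: The Sparring Partner Decides Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious self-play (FSP) trains a player in two steps: compute a best response to the opponent's average policy, then imitate a mixture of that response and the player's own average policy. The imitation data must be generated against some sparring partner. In game trees the partner is irrelevant. We show that in discounted two-player zero-sum Markov games, with entropy-smoothed best responses, it decides whether FSP converges.

If the partner is the opponent's average policy, or the uniform policy, FSP can fail. In a six-state game it stays away from equilibrium for an open set of symmetric initial profiles and all sufficiently small stepsizes and temperatures.

If the partner is the opponent's current best response, exact FSP with a suitable decreasing temperature converges in every game with finite action sets and bounded rewards. The duality gap of the last iterate is $O(1/\sqrt{\log T})$ without further assumptions, and $O(1/\sqrt T)$ under a concentrability condition. A damped variant with replay needs reinforcement learning and supervised learning subroutines that are accurate only on their own training distributions. Its number of calls is polynomial in the horizon, the inverse accuracy and a coverability coefficient.

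## 1 Introduction

FSP (Heinrich et al., 2015; Heinrich & Silver, 2016) builds a game solver from two single-agent tools. Reinforcement learning supplies best responses, and supervised learning compresses them into one average policy. The justification is Kuhn's theorem: under perfect recall, a mixture of policies is equivalent to a single policy against every opponent. FSP then reproduces classical fictitious play, which converges in zero-sum games.

Stationary policies in a Markov game do not have perfect recall. Different histories lead to the same state, and the payoff is neither concave nor convex in the policies. The paper *Policy Optimization in Zero-Sum Markov Games: Fictitious Self-Play Provably Attains Nash Equilibria* [SFSP] asks whether FSP nevertheless converges. It analyzes a surrogate that averages $Q$-functions. Its guarantee needs the players to have limited influence, regularization above a threshold, and small errors under the unknown equilibrium's state distribution. The conclusion is convergence to a neighborhood of equilibrium.

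We return to the original procedure, with full best responses and policy averaging. Kuhn's theorem survives in a weak form: imitating a mixture reproduces its payoff against the one opponent that generated the data. The classical convergence argument needs this equivalence against only one opponent, namely the other player's best response. That opponent should therefore be the sparring partner.

**Contribution.** All results concern discounted games with finite action sets, bounded rewards and smoothed best responses.

1. With the best response as partner, exact FSP converges to zero duality gap on any standard Borel state space (Theorem 4.2). Under concentrability, the regularized gap is $\widetilde O(1/T)$ at every fixed temperature in $(0,1]$, and annealing makes the true gap $O(1/\sqrt T)$ (Theorem 4.4).
2. With damping and replay, FSP is a polynomial reduction from equilibrium computation to single-agent learning and imitation in games of bounded coverability (Theorem 4.7). These include finite games and games with low-rank transitions.
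3. With the average policy or the uniform policy as partner, the same update can fail from symmetric initial profiles, even with exact subroutines (Theorem 4.8).

To our knowledge, these are the first convergence guarantees for FSP with full best responses and a single stationary average policy in general zero-sum Markov games.

**Related Work.** Fictitious play for stochastic games has mostly been studied state by state. Players respond in auxiliary matrix games whose continuation values come from a separate, usually slower, estimate (Leslie et al., 2020; Sayin et al., 2022; Baudin & Laraki, 2022; Chen et al., 2023; Donmez et al., 2026). Perolat et al. (2018) treat multistage games. Policy optimization methods also converge (Daskalakis et al., 2020; Wei et al., 2021; Cen et al., 2023), some at faster rates than ours, but they are not reductions to a black-box single-agent learner. The double oracle method is such a reduction. With adversarial tie-breaking it can need exponentially many iterations in the number of states (Zhang & Sandholm, 2024).

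Training against a best response appears in exploitability descent (Lockhart et al., 2019) and in the exploiter of Jin et al. (2022). Here the best response determines the weights of the fictitious-play average.

The proofs use several known ideas. The duality gap as a Lyapunov function is from Harris (1998) and Hofbauer & Sorin (2006). Lemma 3.1 is classical (Derman & Strauch, 1966). Damping and restart distributions go back to Kakade & Langford (2002). Replay follows policy-cover methods (Agarwal et al., 2020), and its analysis uses the coverability potential of Xie et al. (2023). The counterexample contains the cycle of Shapley (1964).

## 2 Background

**Zero-Sum Markov Games.** A game has a standard Borel state space $\mathcal S$, finite action sets, a transition kernel $\mathcal P$, a reward $r(s,a,b)\in[-1,1]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. Player 1 maximizes and Player 2 minimizes. Policies are measurable and stationary. We write $x,u$ for policies of Player 1 and $y,v$ for those of Player 2. Let $A\ge2$ bound the number of actions, and put
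$$H=\frac1{1-\gamma},\qquad R=1+\log A,\qquad B=2RH^2 .$$

If $\mathcal P^{x,y}$ is the state transition kernel of $(x,y)$, the visitation measure is
$$d^{x,y}=(1-\gamma)\sum_{n\ge0}\gamma^n\rho\,(\mathcal P^{x,y})^n .$$
It is the unique probability measure satisfying $d=(1-\gamma)\rho+\gamma\, d\,\mathcal P^{x,y}$.

**Regularized Markov Games.** For a temperature $\lambda\in[0,1]$, let
$$J_\lambda(x,y)=\mathbb E\sum_{n\ge0}\gamma^n\Big[r(s_n,a_n,b_n)+\lambda\,\mathrm{Ent}(x(\cdot|s_n))-\lambda\,\mathrm{Ent}(y(\cdot|s_n))\Big],$$
where $\mathrm{Ent}$ is Shannon entropy. Both entropies appear, so the game remains zero-sum. Define
$$U_\lambda(y)=\max_xJ_\lambda(x,y),\qquad L_\lambda(x)=\min_yJ_\lambda(x,y),\qquad G_\lambda(x,y)=U_\lambda(y)-L_\lambda(x).$$
The duality gap is $\mathrm{Gap}=G_0$. A pair with $\mathrm{Gap}\le\epsilon$ is an $\epsilon$-Nash equilibrium from $\rho$. All values lie in $[-RH,RH]$, and for every initial distribution
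$$0\le G_\lambda\le2RH,\qquad |G_\lambda-G_{\lambda'}|\le2RH|\lambda-\lambda'|.\tag{2.1}$$

Fixing one policy leaves an entropy-regularized Markov decision process. For $\lambda>0$ it has a unique policy that is optimal from every state (Geist et al., 2019). We call this policy the *smoothed best response*.

## 3 Fictitious Self-Play for Zero-Sum Markov Games

### 3.1 Averaging: From Game Trees to Markov Games

Suppose Player 1 follows $x$ for a whole episode with probability $1-\alpha$, and follows $u$ otherwise. Let Player 2 follow a partner policy $v$. A perfect imitator of Player 1 learns the policy
$$\mathrm{Mix}_\alpha(x,u\,|\,v)=(1-\theta)x+\theta u,\qquad \theta=\alpha\,\frac{\mathrm d\,d^{u,v}}{\mathrm dm},\qquad m=(1-\alpha)d^{x,v}+\alpha d^{u,v}.\tag{3.1}$$
Here $\theta:\mathcal S\to[0,1]$ is any version of the density. The definition for Player 2 is symmetric.

If each state determines the history leading to it, a fully mixed partner cancels from $\theta$. Then (3.1) is the averaging rule of Heinrich et al. (2015). In general the partner does not cancel, and only the following remains.

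**Lemma 3.1.** If $x^+=\mathrm{Mix}_\alpha(x,u\,|\,v)$, then $d^{x^+,v}=m$.

*Proof.* Since $\theta m=\alpha d^{u,v}$ and $(1-\theta)m=(1-\alpha)d^{x,v}$,
$$m\,\mathcal P^{x^+,v}=(1-\alpha)d^{x,v}\mathcal P^{x,v}+\alpha d^{u,v}\mathcal P^{u,v}.$$
Hence $m$ satisfies the equation that characterizes $d^{x^+,v}$. ∎

### 3.2 Choosing the Partner

Let $u$ be a best response to $y$, and $v$ a best response to $x$. Use $v$ as Player 1's partner and $u$ as Player 2's. The state-action measures then mix linearly, so
$$J_0(x^+,v)=(1-\alpha)L_0(x)+\alpha J_0(u,v),\qquad J_0(u,y^+)=(1-\alpha)U_0(y)+\alpha J_0(u,v).$$
If $u$ and $v$ remain best responses after the update, subtraction shows that the gap shrinks by exactly $1-\alpha$. Smoothing will control the cost of their changing.

> **Algorithm 1 (Smooth FSP against best responses).** Start from uniform $x_0,y_0$. For $t=0,1,\dots$, with $\alpha_t=1/(t+2)$:
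>
> 1. Let $u_t$ and $v_t$ be the smoothed best responses to $y_t$ and $x_t$ at temperature $\lambda_t$.
> 2. Set $x_{t+1}=\mathrm{Mix}_{\alpha_t}(x_t,u_t\,|\,v_t)$ and $y_{t+1}=\mathrm{Mix}_{\alpha_t}(y_t,v_t\,|\,u_t)$.

### 3.3 Implementing FSP with Learned Responses

Learned subroutines can be arbitrarily wrong on states they rarely see. We therefore damp the update and start episodes from states visited earlier. In iteration $t$ below, all values and visitation measures use the initial distribution $\rho_t$.

> **Algorithm 2 (Damped FSP with replay).** Fix $\lambda\in(0,1]$ and $\beta\in(0,1/2]$. Put $\eta=\lambda/B$ and $\rho_0=\rho$, and take any $x_0,y_0$. For $t=0,\dots,T-1$:
>
> 1. Learn approximate smoothed best responses $u_t$ to $y_t$ and $v_t$ to $x_t$.
> 2. Fit $x_{t+1}$ to $x_t^+=(1-\eta)x_t+\eta\,\mathrm{Mix}_\beta(x_t,u_t\,|\,v_t)$ on states drawn from $m_t^1=(1-\beta)d^{x_t,v_t}+\beta d^{u_t,v_t}$. Fit $y_{t+1}$ to $y_t^+$ on $m_t^2$ symmetrically.
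> 3. Put $\omega_t=\frac14(\rho+d^{u_t,v_t}+d^{x_t,v_t}+d^{u_t,y_t})$ and $\rho_{t+1}=\frac{(t+1)\rho_t+\omega_t}{t+2}$.

Step 2 is ordinary supervised learning and needs no density ratios. A state from an episode of $x_t$ is labeled by $x_t$. A state from an episode of $u_t$ is labeled by $u_t$ with probability $\eta$, and by $x_t$ otherwise. The conditional law of the label is $x_t^+$.

Step 3 needs no resets to arbitrary states, because $\rho_t$ can be sampled by rerunning stored policies from $\rho$.

## 4 Main Results

### 4.1 One Step of FSP

Let $\psi(z)=e^z-1-z$.

**Proposition 4.1.** Let $\lambda\in(0,1]$, and let $u,v$ be the smoothed best responses to $y,x$. Put $x^+=\mathrm{Mix}_\alpha(x,u\,|\,v)$ and $y^+=\mathrm{Mix}_\alpha(y,v\,|\,u)$. Let $(m^i,\theta^i)$ be the quantities in (3.1) for Player $i$. Then
$$G_\lambda(x^+,y^+)\le(1-\alpha)G_\lambda(x,y)+\lambda\sum_{i=1}^2\mathbb E_{m^i}\,\psi(B\theta^i/\lambda).\tag{4.1}$$

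*Proof.* See Appendix A. ∎

The error is quadratic in the local mixing rate $\theta^i$, and it is measured on the imitation data itself. This is what removes the need for assumptions on the game.

### 4.2 Convergence to Nash Equilibrium

**Theorem 4.2 (Convergence in every game).** Run Algorithm 1 with $\lambda_t=\min\{1,\,2B/\sqrt{\log(t+2)}\}$. In every game of Section 2, for all $T\ge2$,
$$\mathrm{Gap}(x_T,y_T)\le\frac{44R^2H^3}{\sqrt{\log T}}.$$
The gap also tends to zero if the algorithm is started at any iteration from policies whose action probabilities are bounded away from zero.

Faster rates follow when the average policies cover the play of the two best responses.

**Assumption 4.3 (Concentrability).** There is $W\ge1$ such that, for all $t$,
$$d^{u_t,v_t}\le Wd^{x_t,v_t}\qquad\text{and}\qquad d^{u_t,v_t}\le Wd^{u_t,y_t}.$$

In a finite game with uniform $\rho$, this holds with $W=H|\mathcal S|$. At a fixed temperature it holds with some finite $W$ in every finite game and for every $\rho$, because all action probabilities stay bounded below.

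**Theorem 4.4 (Rates).** Under Assumption 4.3, Algorithm 1 satisfies the following.

(i) If $\lambda_t=\lambda\in(0,1]$ for all $t$, then
$$G_\lambda(x_T,y_T)\le\frac{B^2W\,(1+2\log(T+1))}{\lambda\,(T+1)}.$$

(ii) If $\lambda_t=\min\{1,\sqrt{4RH^3W/(t+2)}\}$, then
$$\mathrm{Gap}(x_T,y_T)\le24\sqrt{\frac{R^3H^5W}{T+1}}.$$

*Proof of Theorems 4.2 and 4.4.* See Appendix B. ∎

Part (i) has the $\widetilde O(1/T)$ rate obtained in [SFSP] for their surrogate. Here it holds for the last iterate, against all deviations, and with no lower threshold on the temperature.

### 4.3 Convergence with Learned Responses

**Assumption 4.5 (Coverability).** There is a measure $\mu$ of finite mass $C$ that dominates the law of $s_n$ for every $n\ge0$ and every way of choosing actions, starting from $s_0\sim\rho$.

The algorithm does not know $\mu$. In a finite game one can take $C=|\mathcal S|$. If the laws $\mathcal P(\cdot|s,a,b)$ span a space of dimension $k$, one can take $C=k+1$. To see this, choose a basis of maximal determinant from the closure of this set of laws. Every law has coefficients in $[-1,1]$ in that basis, so $\rho$ plus the sum of the basis measures serves as $\mu$.

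**Assumption 4.6 (Training error).** For some $\delta\in[0,1]$ and every $t$, the responses $u_t,v_t$ are $\delta$-optimal for $J_\lambda$ from $\rho_t$, and
$$\mathbb E_{m^1_t}\mathrm{TV}(x_{t+1},x_t^+)\le\delta,\qquad \mathbb E_{m^2_t}\mathrm{TV}(y_{t+1},y_t^+)\le\delta .$$

**Theorem 4.7 (Reduction to single-agent learning).** Let Assumptions 4.5 and 4.6 hold, and put $\ell=1+\log T$. For a universal constant $c_0$, Algorithm 2 satisfies
$$\frac1T\sum_{t<T}\mathrm{Gap}(x_t,y_t)\le c_0\left[\lambda RH+\beta BHC\ell+\frac{B^2}{\lambda\beta}\Big(\frac{C\ell}T+\sqrt{CH\delta\ell}\Big)\right],$$
where the gap is measured from $\rho$.

In particular, for $\epsilon\in(0,1)$ and suitable $\lambda,\beta$, the right side is at most $\epsilon$ with
$$T=\widetilde O(C^2H^8/\epsilon^3),\qquad 1/\delta=\widetilde O(C^3H^{17}/\epsilon^6).$$

*Proof.* See Appendix C. ∎

Each iteration makes two calls to each subroutine. No error is measured under an equilibrium distribution, and no matrix game is ever solved.

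### 4.4 Failure with Other Partners

Suppose a game is invariant under exchanging the players, negating the reward and applying an involution $s\mapsto\bar s$ of the states. A profile is *symmetric* if $y(\cdot|s)=x(\cdot|\bar s)$ for all $s$. This is the situation in which both players share one policy.

**Theorem 4.8 (Nonconvergence).** There is such a game with six states and three actions per player, a nonempty relatively open set $\mathcal O$ of symmetric profiles, and constants $c_1,c_2>0$ with the following property.

Modify Algorithm 1 so that both players use the opponent's average policy as partner, or so that both use the uniform policy. Start in $\mathcal O$, and take any $\alpha_t,\lambda_t\in(0,c_1]$ with $\sum_t\alpha_t=\infty$. Then $\mathrm{Gap}(x_t,y_t)\ge c_2$ for all $t$.

*Proof.* See Appendix D. ∎

Take a fully mixed profile in $\mathcal O$, and start the schedule of Theorem 4.2 at a sufficiently late iteration. FSP then converges with the best response as partner and fails with either of the other two partners.

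**Remark 4.9 (Scope).** The algorithms are training procedures: each player must be able to play against the other's best response. Theorem 4.8 concerns the exact update (3.1), rather than a particular neural implementation, and its initial profiles are symmetric. We do not settle convergence with unsmoothed best responses.

## A Proof of Proposition 4.1

Fix $\lambda\in(0,1]$ and a policy $x$. We drop the subscript $\lambda$. Let $V$ be the optimal value function of Player 2 against $x$. Put $Q=r+\gamma\mathcal PV$, extended bilinearly to mixed actions, so that $|Q|\le RH$. For mixed actions $p,q$, define
$$\Delta(s,p,q)=Q(s,p,q)+\lambda\,\mathrm{Ent}(p)-\lambda\,\mathrm{Ent}(q)-V(s).$$

The smoothed best response is $v^*(b|s)\propto e^{-Q(s,x,b)/\lambda}$. The soft Bellman equation gives
$$\Delta(s,x,q)=\lambda\,\mathrm{KL}(q\,\|\,v^*(\cdot|s)),\qquad v^*(b|s)\ge A^{-1}e^{-2RH/\lambda}\ge e^{-3RH/\lambda}.\tag{A.1}$$
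Telescoping $V$ along a trajectory gives, for all $x',y'$,
$$J(x',y')-L(x)=H\,\mathbb E_{d^{x',y'}}\Delta(s,x',y').\tag{A.2}$$

For a policy $u$, let
$$g(s,b)=Q(s,u,b)-Q(s,x,b)+\lambda\,\mathrm{Ent}(u(\cdot|s))-\lambda\,\mathrm{Ent}(x(\cdot|s)).$$
Then $\Delta(s,u,q)=\Delta(s,x,q)+g(s,q)$. Both $H|g|$ and $H|\Delta|$ are at most $B$. Write $\sigma^{x',y'}$ for the law of $(s,b)$ when $s\sim d^{x',y'}$ and $b\sim y'(\cdot|s)$.

**Lemma A.1.** For any measurable $\theta:\mathcal S\to[0,1]$, the policy $x^+=(1-\theta)x+\theta u$ satisfies
$$L(x^+)-L(x)\ge\mathbb E_{\sigma^{x^+,v^*}}\big[H\theta g-\lambda\psi(B\theta/\lambda)\big].$$

*Proof.* Entropy is concave, so $\Delta(s,x^+,q)\ge\Delta(s,x,q)+\theta g(s,q)$. Put $f=H\theta g$. By (A.1) and (A.2), every $y$ satisfies
$$J(x^+,y)-L(x)\ge\lambda H\,\mathbb E_{d^{x^+,y}}\mathrm{KL}(y\|v^*)+\mathbb E_{\sigma^{x^+,y}}f .$$

Let $k_n$ be the expectation of $\mathrm{KL}(y\|v^*)$ at time $n$ under $(x^+,y)$. By the chain rule and data processing, the divergence between the laws of $(s_n,b_n)$ under $(x^+,y)$ and $(x^+,v^*)$ is at most $k_0+\dots+k_n$. Joint convexity then gives
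$$\mathrm{KL}(\sigma^{x^+,y}\|\sigma^{x^+,v^*})\le(1-\gamma)\sum_n\gamma^n\sum_{j\le n}k_j=H\,\mathbb E_{d^{x^+,y}}\mathrm{KL}(y\|v^*).$$

The Gibbs variational principle and $\log z\le z-1$ now yield
$$J(x^+,y)-L(x)\ge-\lambda\log\mathbb E_{\sigma^{x^+,v^*}}e^{-f/\lambda}\ge\mathbb E_{\sigma^{x^+,v^*}}\big[f-\lambda\psi(-f/\lambda)\big].$$
Finally, $\psi(-f/\lambda)\le\psi(|f|/\lambda)\le\psi(B\theta/\lambda)$. Minimize over $y$. ∎

To prove the proposition, take $v=v^*$ and $\theta=\theta^1$. Lemma 3.1 gives $\theta\,d^{x^+,v}=\alpha d^{u,v}$, and (A.1) gives $g(s,v)=\Delta(s,u,v)$. Hence, by (A.2),
$$\mathbb E_{\sigma^{x^+,v}}[H\theta g]=\alpha\big(J(u,v)-L(x)\big).$$
Lemma A.1 and its counterpart for Player 2 become
$$L(x^+)\ge(1-\alpha)L(x)+\alpha J(u,v)-\lambda\,\mathbb E_{m^1}\psi(B\theta^1/\lambda),$$
$$U(y^+)\le(1-\alpha)U(y)+\alpha J(u,v)+\lambda\,\mathbb E_{m^2}\psi(B\theta^2/\lambda).$$
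Subtracting proves (4.1). ∎

## B Proofs of Theorems 4.2 and 4.4

Write $\alpha_te_t$ for the error term of (4.1) in iteration $t$. Put
$$\Phi_t=G_{\lambda_t}(x_t,y_t)+2RH\lambda_t .$$
By (2.1), $\mathrm{Gap}(x_t,y_t)\le\Phi_t\le4RH$. The temperatures are nonincreasing, so (2.1) and (4.1) give
$$\Phi_{t+1}\le(1-\alpha_t)\Phi_t+\alpha_t(e_t+2RH\lambda_t).$$
Multiply by $t+2$ and sum. For every $t_0\le T$,
$$(T+1)\Phi_T\le4RH(t_0+1)+\sum_{t=t_0}^{T-1}(e_t+2RH\lambda_t).\tag{B.1}$$

**Proof of Theorem 4.2.** Fix $t$ and omit it from the notation. At each state, $x$ is a convex combination of the uniform policy and earlier smoothed best responses. By (A.1), its probabilities are at least $p=e^{-3RH/\lambda}$. Thus $\mathcal P^{u,v}\le p^{-1}\mathcal P^{x,v}$.

Consider the first $n$ terms of the series defining $d^{u,v}$. Their sum is at most $p^{-n}d^{x,v}$ and at most $d^{u,v}$, so it is at most $p^{-n}m$. The remaining terms have mass $\gamma^n$. Since $\mathbb E_m\theta=\alpha$,
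$$\mathbb E_m\theta^2=\alpha\,\mathbb E_{d^{u,v}}\theta\le\alpha(\alpha p^{-n}+\gamma^n).$$

The power series of $\psi$ gives $\psi(B\theta/\lambda)\le\theta^2e^{B/\lambda}$. Choose $n=\lceil HB/\lambda\rceil\le2HB/\lambda$. Then $\gamma^n\le e^{-B/\lambda}$ and $p^{-n}\le e^{3B^2/\lambda^2}$. Adding the bounds for the two players,
$$e_t\le2\lambda_t\big(1+\alpha_te^{4B^2/\lambda_t^2}\big).$$
Whenever $\log(t+2)\ge4B^2$, the right side equals $4\lambda_t$.

If $\log T<8B^2$, the claimed bound exceeds $2RH$ and is trivial. Otherwise take $t_0=\lfloor\sqrt T\rfloor$. For $t\ge t_0$ we have $e_t\le4\lambda_t$ and $\lambda_t\le3B/\sqrt{\log T}$. Hence (B.1) gives
$$\Phi_T\le\frac{8RH}{\sqrt T}+\frac{18RHB}{\sqrt{\log T}}\le\frac{44R^2H^3}{\sqrt{\log T}}.$$

For other initial policies bounded away from zero, the lower bound $p$ holds for all large $t$. The same argument then applies to all large $T$. ∎

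**Proof of Theorem 4.4.** Assumption 4.3 gives $\theta^i\le\alpha_tW$, and therefore $\mathbb E_{m^i}(\theta^i)^2\le\alpha_t^2W$. Since $\psi(z)\le z^2$ on $[0,1]$,
$$e_t\le2B^2W\alpha_t/\lambda_t\qquad\text{whenever }BW\alpha_t\le\lambda_t.\tag{B.2}$$

For (i), the condition holds from $t_0=\lceil BW/\lambda\rceil-2$ onward. Multiply (4.1) by $t+2$ and sum from $t_0$. This gives
$$(T+1)G_\lambda(x_T,y_T)\le2RH\frac{BW}\lambda+\frac{2B^2W}\lambda\log(T+1).$$
The inequality also holds for $T<t_0$, by (2.1). Now use $2RH\le B$.

For (ii), put $N=4RH^3W$. The claim is $\mathrm{Gap}\le12RH\sqrt{N/(T+1)}$, which is trivial if $N>T+1$. Otherwise take $t_0=\lceil N\rceil-2$. For $t\ge t_0$, (B.2) applies and gives $e_t\le2RH\lambda_t$. By (B.1),
$$(T+1)\Phi_T\le4RHN+8RH\sqrt{N(T+1)}\le12RH\sqrt{N(T+1)}.\qquad∎$$

## C Proof of Theorem 4.7

Put $\alpha=\eta\beta/(1-\beta)\le1$. Let $\mathcal G_t$ be $G_\lambda(x_t,y_t)$ measured from $\rho_t$.

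**Step 1: the target update.** Fix $t$, omit it from the notation, and use the notation of Appendix A with initial distribution $\rho_t$. Put
$$\vartheta=\beta\,\frac{\mathrm d\,d^{u,v}}{\mathrm dm^1},\qquad\theta=\eta\vartheta,\qquad\kappa^1=\mathbb E_{d^{u,v}}\vartheta .$$
Then $x^+=(1-\theta)x+\theta u$. From $(1-\beta)d^{x,v}=(1-\vartheta)m^1$ we obtain
$$\theta\,d^{x,v}=\alpha(1-\vartheta)\,d^{u,v}.\tag{C.1}$$

Since $B\theta/\lambda=\vartheta\le1$, Lemma A.1 gives
$$L(x^+)-L(x)\ge\mathbb E_{\sigma^{x^+,v^*}}F,\qquad F=H\theta g-B\theta\vartheta\in[-2\lambda,\lambda].$$
By (A.1) and (A.2), $\delta$-optimality of $v$ means that $\lambda H\,\mathbb E_{d^{x,v}}\mathrm{KL}(v\|v^*)\le\delta$.

Couple the trajectories of $(x,v)$ and $(x^+,v^*)$ until their actions first differ. Pinsker's inequality and (C.1) give
$$\mathrm{TV}(\sigma^{x,v},\sigma^{x^+,v^*})\le H\,\mathbb E_{d^{x,v}}[\theta+\mathrm{TV}(v,v^*)]\le H\alpha+\sqrt{H\delta/\lambda}.$$
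Also $g(s,v)=\Delta(s,u,v)-\lambda\mathrm{KL}(v\|v^*)$. Therefore (C.1), (A.2) and $H|\Delta|\le B$ give
$$\mathbb E_{\sigma^{x,v}}F\ge\alpha\big(J(u,v)-L(x)\big)-2\alpha B\kappa^1-\delta .$$

Combine these bounds with their counterparts for Player 2. The term $J(u,v)$ cancels. Measured from $\rho_t$,
$$G_\lambda(x_t^+,y_t^+)\le(1-\alpha)\mathcal G_t+2\alpha B(\kappa^1_t+\kappa^2_t)+6\alpha\lambda H+8\sqrt{H\delta}.\tag{C.2}$$

**Step 2: replay and fitting.** Replacing $\rho_t$ by $\rho_{t+1}$ increases the left side of (C.2) by at most $2RH/(t+2)$.

Put $\phi^1_t=\mathrm{TV}(x_{t+1},x_t^+)^{1/2}$. If two action distributions are at total variation distance $z$, a maximal coupling and Fano's inequality bound their entropy difference by
$$z\log A+\mathrm{Ent}(z,1-z)\le2R\sqrt z .$$
Telescope the value function of $(x_t^+,v_{t+1})$ along $(x_{t+1},v_{t+1})$. Each term is at most $4RH\phi_t^1$ in absolute value. From $\rho_{t+1}$ we thus get
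$$L(x_{t+1})\ge J(x_{t+1},v_{t+1})-\delta\ge L(x_t^+)-\delta-2B\xi^1_t,\qquad \xi_t^1=\mathbb E_{d^{x_{t+1},v_{t+1}}}\phi^1_t .$$

Define $\xi^2_t$ symmetrically. Sum (C.2) over $t<T$, using these bounds for $t<T-1$ and nonnegativity of the gap in the last iteration:
$$\alpha\sum_{t<T}\mathcal G_t\le2RH\ell+6\alpha\lambda HT+10T\sqrt{H\delta}+2B\sum_{i=1}^2\Big(\alpha\sum_{t<T}\kappa_t^i+\sum_{t<T-1}\xi^i_t\Big).\tag{C.3}$$

**Step 3: coverability.** Each $\omega_t$ is a mixture of the laws in Assumption 4.5. It therefore has a density $w_t\in[0,1]$ with respect to $\mu$. Put $S_t=\sum_{\tau<t}w_\tau$. For $j\in\{0,1\}$, summing over $t<T-j$, we have pointwise
$$\sum_tw_{t+j}\mathbf 1\{S_t<1\}\le3,\qquad\sum_t\frac{w_{t+j}}{S_t}\mathbf 1\{S_t\ge1\}\le3\log T.\tag{C.4}$$
The first bound follows from $S_{t+j+1}\le S_t+2$. For the second, use $S_{t+j+1}\le3S_t$ and $w_{t+j}/S_{t+j+1}\le\log(S_{t+j+1}/S_{t+j})$, and telescope.

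The three visitation measures in $\omega_t$ are each at most $4w_t\mu$. Moreover,
$$m_t^i\ge\rho_t/H\ge S_t\mu/(HT).$$
Thus $\vartheta\le4\beta HTw_t/S_t$ where $S_t\ge1$, and $\int S_t(\phi_t^i)^2\,\mathrm d\mu\le HT\delta$.

Split each integral according to whether $S_t<1$. Applying (C.4), together with Cauchy–Schwarz for the second sum, gives
$$\sum_t\kappa^i_t\le12C+48\beta HTC\ell,\qquad\sum_t\xi_t^i\le12C+4\sqrt{HT^2\delta}\,\sqrt{3C\ell}.$$

Substitute these bounds into (C.3), divide by $\alpha T$, and use $\alpha\ge\lambda\beta/B$. Since $\rho_t\ge\rho/4$ and the gap is nonnegative at every state, $\mathrm{Gap}(x_t,y_t)\le4\mathcal G_t+2RH\lambda$. This proves the stated inequality. The last claim follows with $\lambda\asymp\epsilon/(RH)$ and $\beta\asymp\epsilon/(BHC\ell)$. ∎

## D Proof of Theorem 4.8

One state of the game stores a duality gap that decays very slowly. That gap makes the two best-response problems at a second state resemble Shapley's cycling game. A third state lags behind the cycle, and its regret replenishes the stored gap.

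**The game.** Actions are elements of $\mathbb Z_3$. Let $\Gamma$ be the rock-paper-scissors matrix, so that $(\Gamma z)_i=z_{i-1}-z_{i+1}$. A constant $\nu>0$ is fixed in Step 2, and $\varepsilon$ is then taken small. Put $\gamma=1-\nu\varepsilon$ and $\Lambda=\varepsilon^{-2}$.

There is an absorbing end state with reward zero, and five other states.

- At $\mathsf o$, the reward is $\Lambda\Gamma_{ab}$. If $a\ne b$, the game ends. A tie leads to $\mathsf o,\mathsf p,\bar{\mathsf p}$ with probabilities $1-2\varepsilon,\varepsilon,\varepsilon$.
- At $\mathsf p$, the reward is zero. The next state is $\mathsf k$ if $a=0$, and $\mathsf o$ otherwise.
- At $\bar{\mathsf p}$, the reward is zero. The next state is $\bar{\mathsf k}$ if $b=0$, and $\mathsf o$ otherwise.
- At $\mathsf k$ and $\bar{\mathsf k}$, the reward is $\Gamma_{ab}$. A tie ends the game, and any other outcome leads to $\mathsf o$.

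The initial distribution gives $\varepsilon^{2/3}$ to each of $\mathsf p,\bar{\mathsf p}$, gives $\varepsilon^{1/3}$ to each of $\mathsf k,\bar{\mathsf k}$, and gives the rest to $\mathsf o$. The involution fixes $\mathsf o$ and the end state. The updates preserve symmetry.

Dividing rewards and temperatures by $\Lambda$ restores $|r|\le1$ without changing the iterates, so we work with the unscaled rewards.

For a symmetric profile, write
$$z=x(\cdot|\mathsf o),\qquad X=x(\cdot|\mathsf k),\qquad Y=y(\cdot|\mathsf k),\qquad\pi=x(0|\mathsf p).$$
Let $\overline V$ be Player 1's unregularized best-response value, and put $M=\overline V(\mathsf o)$. By symmetry, the gap at $\mathsf o$ is $2M$. It suffices to keep $M>3$.

Put $\varphi_i(Y)=(\Gamma Y)_i-\gamma MY_i$ and $f=\max_i\varphi_i$. At $\mathsf k$, the optimal actions of Players 1 and 2 maximize $\varphi_i(Y)$ and $\varphi_i(X)$, respectively. The Bellman equations are
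$$\overline V(\mathsf p)=\gamma\max\{\gamma M+f(Y),\,M\},\qquad\overline V(\bar{\mathsf p})=\gamma\big[\pi(\gamma M+f(X))+(1-\pi)M\big],$$
$$M=\max_i\big[\Lambda(\Gamma z)_i+cz_i\big],\qquad c=\gamma\big[(1-2\varepsilon)M+\varepsilon\overline V(\mathsf p)+\varepsilon\overline V(\bar{\mathsf p})\big].$$

Let $M_1=3/\nu$. All estimates below are for $M\in[3,M_1+1]$, with constants depending only on $\nu$. The Bellman equations give
$$c-M=\varepsilon(D-\nu M)+O(\varepsilon^2),\qquad D:=f(Y)_++\pi f(X)\le2.\tag{D.1}$$
They also give $\max_i(\Gamma z)_i\le M/\Lambda$. The entries of $\Gamma z$ sum to zero, so $z_i=\frac13+O(\varepsilon^2)$.

**Step 1: the limiting dynamics.** Against either partner, a tie at $\mathsf o$ has probability $\frac13+O(\varepsilon^2)$, whatever the player does. The expected discounted numbers of visits are therefore

- $\varepsilon^{2/3}+O(\varepsilon)$ at $\mathsf p$ and $\bar{\mathsf p}$;
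- $\varepsilon^{1/3}+O(\varepsilon^{2/3})$ at $\mathsf k$ and $\bar{\mathsf k}$;
- $\frac32+O(\varepsilon^{1/3})$ at $\mathsf o$.

Hence $\theta=\alpha_t(1+O(\varepsilon^{1/3}))$ at all five states.

Fix $\varepsilon$ and interpolate the iterates in the time $\tau=\sum\alpha_t$. The interpolations are uniformly Lipschitz. As the bounds on stepsizes and temperatures tend to zero, smoothed best responses concentrate on optimal actions. Thus every locally uniform limit satisfies, almost everywhere while $3<M<M_1+1$,
$$\dot x(\cdot|s)=w_s\big(u_s-x(\cdot|s)\big),\qquad w_s=1+O(\varepsilon^{1/3}),\tag{D.2}$$
where $u_s$ is supported on optimal actions. This is the usual limit of Euler approximations to a differential inclusion with compact convex values and closed graph.

Consider
$$F=M-\frac c3=\max_i\big[\Lambda(\Gamma z)_i+c(z_i-\tfrac13)\big]=\tfrac23M+O(\varepsilon).$$
At almost every time, every maximizing index $i$ satisfies
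$$\dot F=w\big[\Lambda(\Gamma u)_i+cu_i-M\big]+O(\varepsilon^2|\dot c|),\tag{D.3}$$
where $w=w_{\mathsf o}$ and $u=u_{\mathsf o}$.

The function $c$ is $1$-Lipschitz in $M$ and $O(\varepsilon)$-Lipschitz in $(X,Y,\pi)$. Hence $|\dot c|\le\frac32|\dot F|+O(\varepsilon)$. With (D.3), this shows that $|\dot c|=O(\Lambda)$.

The three expressions defining $F$ sum to zero and $F>0$, so they cannot all be maximal. If exactly $i$ and $i+1$ are maximal, then
$$(\Gamma u)_{i+1}-(\Gamma u)_i=u_i+u_{i+1}=1.$$
The two right sides of (D.3) would then differ by $w\Lambda+O(1)$, which is impossible. So the maximizer is unique almost everywhere, and $u$ is the corresponding pure action. Equations (D.1) and (D.3) now give
$$\dot F=\varepsilon(D-\nu M)+O(\varepsilon^{4/3}),\qquad\dot M=O(\varepsilon).\tag{D.4}$$

**Step 2: the cycle.** As $\varepsilon\to0$, limits of solutions on bounded intervals have constant $M$ and a $1$-Lipschitz function $\pi\in[0,1]$. The pair $(X,Y)$ follows unit-speed best-response dynamics in the game where a win pays $1$, a loss pays $-1$, and a tie pays $-M$ to both players.

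Call $(X,Y)$ *$\chi$-good* if each player's best action is unique with margin at least $\chi$, and the two best actions differ. Start from a $\frac14$-good point, with $M\ge3$.

In the time $t=e^\tau$, the cumulative payoffs $t\varphi_i$ change at rates $1$, $-1$ and $-M$. The winner's lead over both alternatives grows. The loser's tying action falls further behind, while the loser's winning action catches up at rate $2$.

The solution is therefore unique and consists of phases. Each phase ends when the loser switches to the winning action. Let phase $n$ have length $\ell_n$ and end at time $t_n$.

An abandoned action is resumed four phases later. During those phases it would have earned at rates $-1,-M,-M,1$, while the player earns at rates $1,-1,1,-1$. Equating the totals gives, for all large $n$,
$$2\ell_n=(M+1)\ell_{n-1}+(M-1)\ell_{n-2}+2\ell_{n-3}.$$
Thus, eventually,
$$2\ell_{n-1}\le\ell_n\le(M+1)\ell_{n-1},\qquad t_n\le3\ell_n .$$
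At the midpoint of phase $n$, all cumulative margins are at least $\ell_n$. So the solution is $\frac13$-good at arbitrarily late times.

Next, $t(f(X)+f(Y))$ is constant, since one player wins whenever the other loses. With $\zeta=f(Y)$, it follows that
$$D=(1-\pi)\zeta_++\pi\zeta_-+o(1).$$
In the time $\tau$, we have $\dot\zeta=\pm1-\zeta$, with the sign alternating between phases. At the end of phase $n$, the cumulative payoff $t\zeta$ has the sign of that phase and magnitude at least $\ell_n-\ell_{n-1}-O(1)$. So $|\zeta|\ge\frac17$ at the ends of late phases, with alternating signs.

Each late phase therefore contains a zero of $\zeta$, and extends at least $\frac1{14}$ in time on both sides of it. On that interval $|\dot\zeta|\ge\frac12$. One of $\pi$ and $1-\pi$ is at least $\frac12$ at the zero and stays at least $\frac14$ on the interval. Hence each late phase contributes at least an absolute positive constant to $\int D\,\mathrm d\tau$.

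For $M=4$, late phases last at most $\log6$ in the time $\tau$. There is thus an absolute constant $h\in(0,1]$ such that
$$\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau D\ge h\qquad\text{when }M=4.\tag{D.5}$$
Fix $\nu=h/5$.

**Step 3: a trapping set.** Let $\mathcal K$ be the compact set of symmetric profiles for which
$$M\in[3,M_1+1],\qquad\tfrac32F\in[4,M_1],\qquad(X,Y)\text{ is }\tfrac14\text{-good}.$$

Its relative interior $\mathcal O$ is nonempty. Indeed, let $X$ and $Y$ be distinct pure actions. Then $M<3$ when $z$ is uniform, and $M\ge\Lambda$ when $z$ is pure. Some intermediate $z$ gives $M=5$.

We claim that, for small $\varepsilon$, every solution of (D.2) starting in $\mathcal K$ lies in $\mathcal O$ at some time $\tau\ge1$, with $3<M<M_1+1$ until then.

Otherwise, take counterexamples with $\varepsilon\to0$ and pass to a limit. By (D.4), the limit has constant $M\in[4,M_1]$. By Step 2, it is $\frac13$-good at some large time $\tau$. There are three cases.

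- If $4<M<M_1$, then $\frac32F$ lies strictly between $4$ and $M_1$ at time $\tau$ for small $\varepsilon$.
- If $M=4$, choose $\tau$ so that $\int_0^\tau(D-\nu M)>0$, using (D.5). By (D.4), $F$ has strictly increased for small $\varepsilon$.
- If $M=M_1$, then $D-\nu M\le-1$. By (D.4), $F$ has strictly decreased for small $\varepsilon$.

In each case the solutions lie in $\mathcal O$ at time $\tau$, a contradiction. This proves the claim.

Fix such an $\varepsilon$. For small enough $c_1$, every discrete run starting in $\mathcal K$ returns to $\mathcal K$ after at least one step, with $M>3$ in between. If not, failing runs with $c_1\to0$ would have a limit that violates the claim, by Step 1.

Applying this at every return shows that $M>3$ forever. The gap is therefore at least $6\rho(\mathsf o)$ before rescaling the rewards, and at least $c_2=6\rho(\mathsf o)/\Lambda$ afterwards. ∎
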